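\documentclass[aps,pre,onecolumn,10pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\LS}{Szil\'{a}rd}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Imem}{I_{\rm mem}}
\newcommand{\Iirr}{I_{\rm irrel}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A sharp dissipation bound and optimal partitions for the many-particle \LS\ engine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a \LS\ engine with $N$ classical ideal gas particles and $q\ge2$ partitions. The walls are placed before a single measurement, and work is extracted only by moving them quasi-statically. In units of $k_BT$, we prove that every observer who extracts average work $W$ must store at least $W+\frac{N-1}{4N(q-1)}W^2$ nats of information. The coefficient is optimal for every $N\ge2$ and every $q$. Next, we charge the memory $\tau\in[0,1)$ per nat and maximize the net work. For an observer who counts particles, we prove that the optimal partition changes from symmetric to asymmetric exactly once as $N$ grows. For $\tau=0$ and large $q$ the change is a jump, located at $N^\star=\hat nq+c\sqrt q+O(1)$ with $\hat n\simeq1.338$ and $c\simeq1.376$. This corrects the published value $2.1803\,q$. Finally, we optimize over walls and observers together, and obtain a one-partition variational formula for the limit $N\to\infty$ at fixed $q$. In this limit, optimal asymmetric walls outperform symmetric ones by a factor that exceeds $1$ for every $\tau$, is at most $4$, and tends to $4$ as $\tau\to1$.
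\end{abstract}

\maketitle

\section{Introduction}

Maxwell's demon raised the question of how much work can be gained from knowledge of molecular fluctuations. \LS\ made the question quantitative with a box holding one molecule \cite{szilard}. Learning which half is occupied takes $\ln2$ nats of memory, and an isothermal expansion converts this into work $k_BT\ln2$. His engine thus saturates the second law with feedback, which bounds the average work by $k_BT$ times the acquired mutual information \cite{parrondo}. Versions with several particles have been studied for ideal and for interacting gases \cite{kim,pal,horowitz,bengtsson}.

Song, Still, D\'iaz Hern\'andez Rojas, P\'erez Castillo and Marsili \cite{song} treated $N$ ideal particles in $q$ partitions, with an observer who records the occupation numbers. They showed that the average work is $Nk_BT$ times the information stored about one particle. The rest of the stored information is irrelevant for work extraction, and gives a non-negative lower bound on dissipation. They left open what other memories could achieve. Using plots and a stability analysis, they also found that the best partition is symmetric up to a critical particle number, reported as $N^\star\simeq2.1803\,q$ for large $q$. Beyond it, the best partition has one large compartment, and the work tends to $0.8371(q-1)$ bits as $N\to\infty$.

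Kolchinsky and Wolpert \cite{kw} showed that the sum of the single-particle informations bounds the work for any measurement, under protocols that do not couple the particles. Touzo, Marsili, Merhav and Rold\'an \cite{touzo} optimized over non-equilibrium initial states. Earlier, Ashida, Funo, Murashita and Ueda \cite{ashida} had tightened the second law by a term that depends on the feedback protocol, and Still \cite{still} had related optimal memories to the information bottleneck. To our knowledge, none of this work determines how much information must be wasted, whatever the observer, to obtain a given amount of work from the walls.

Here we address that question. In Sec.~\ref{sec:info} we strengthen the bound of Ref.~\cite{song} by a term quadratic in the work, which holds for all observers and has the best possible coefficient. In Sec.~\ref{sec:walls} we return to the counting observer. We prove that there is a single transition for every $q$, also when the cost of the memory is included, and we correct its location. In Sec.~\ref{sec:joint} we optimize the walls and the observer together for large $N$. Decimal values are given for orientation and are not used in the proofs.

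\section{Work and information for an arbitrary observer}
\label{sec:info}

We set $k_BT$ and the volume of the box to one, fix $q\ge2$, and write $r=q-1$ for the number of walls. The positions $\bm X=(X_1,\dots,X_N)$ are initially independent and uniform. A cycle has four steps.
\begin{enumerate}
\item Walls are inserted at no cost. They create partitions of predetermined volumes $\bm p=(p_1,\dots,p_q)$, with multinomial occupation numbers $\bm K=(K_1,\dots,K_q)$.
\item The observer produces a memory state $M$ from $\bm X$ by an arbitrary, possibly random, rule. The stored information is $\Imem=I[\bm X,M]$. The \emph{counting observer} of Ref.~\cite{song} has $M=\bm K$.
\item The walls are moved isothermally and quasi-statically until the volumes are $\bm\mu(M)$.
\item The walls are removed at no cost.
\end{enumerate}
Brackets denote averages, $D$ is the relative entropy, and
\begin{equation}
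\phi(x)=x\ln x,\qquad d(m\|n)=m\ln\frac mn-m+n,\qquad 0\le d(m\|n)\le\frac{(m-n)^2}{n}.
\label{eq:d}
\end{equation}
We use the chain rule and the data processing inequality freely \cite{cover}.

\subsection{Relevant information}

Step 3 yields the work $\sum_iK_i\ln(\mu_i/p_i)$. By Gibbs' inequality, its conditional average is largest for $\mu_i=\av{K_i|M}/N$, which equalizes the expected pressures. We always make this choice. Any other choice lowers the work and leaves $\Imem$ unchanged.

List the particles in an independent, uniformly random order, and let $S_j\in\{1,\dots,q\}$ be the partition that holds the $j$th one. The entries of $\bm S=(S_1,\dots,S_N)$ are independent with law $\bm p$. Given $M$, they are exchangeable with marginal law $\bm\mu(M)$. The average work is therefore
\begin{equation}
W=N\av{D(\bm\mu\|\bm p)}=N\,I[S_1,M]=\sum_{i=1}^q\av{d\big(\av{K_i|M}\,\big\|\,Np_i\big)}.
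\label{eq:W}
\end{equation}
This is the identity of Ref.~\cite{song}, written for a general memory (compare Ref.~\cite{kw}). The irrelevant information satisfies
\begin{equation}
\Iirr:=\Imem-W\ \ge\ I[\bm S,M]-W=\av{D\big(P_{\bm S|M}\,\big\|\,\bm\mu(M)^{\otimes N}\big)},
\label{eq:irr}
\end{equation}
with equality if the observer uses $\bm X$ only through $\bm K$.

\subsection{Irrelevant information that no observer can avoid}

The right side of Eq.~\eqref{eq:irr} measures correlations between the particles given the memory. Such correlations are unavoidable, as can be seen already for two particles.

\begin{lemma}\label{lem:pair}
Let $S,S'$ be independent with law $\bm p$ on $\{1,\dots,q\}$. Suppose that both have the same conditional law $\bm\mu(Y)$ given a random variable $Y$. Then
\begin{equation}
I[S,S'|Y]\ge\frac{I[S,Y]^2}{2r}.
\end{equation}
\end{lemma}

\begin{proof}
Discarding unused values, we may assume $0<p_i<1$. Put $Q_{ij}=\av{\mu_i\mu_j}$ and $s_i=\ln(Q_{ii}/p_i^2)\ge0$. Jensen's inequality, applied with the probability weight $\mu_i/p_i$, gives
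\begin{equation}
I[S,Y]=\sum_ip_i\av{\frac{\mu_i}{p_i}\ln\frac{\mu_i}{p_i}}\le\sum_ip_is_i.
\label{eq:jensen}
\end{equation}
The average of $P_{SS'|Y}$ is $\bm p\otimes\bm p$, and the average of $\bm\mu\otimes\bm\mu$ is $Q$. Joint convexity of $D$, followed by merging the values $j\ne i$ in row $i$, gives
\[
I[S,S'|Y]\ge D(\bm p\otimes\bm p\|Q)=\sum_ip_iD\big(\bm p\,\big\|\,Q_{i\cdot}/p_i\big)\ge\sum_ip_iD_2(p_i\|p_ie^{s_i}),
\]
where $D_2$ is the binary relative entropy. For $0\le s<\ln(1/p)$,
\[
\frac{\partial}{\partial s}D_2(p\|pe^s)=\frac{p(e^s-1)}{1-pe^s}\ge\frac{ps}{1-p}.
\]
Integrating and applying the Cauchy--Schwarz inequality, we obtain
\[
I[S,S'|Y]\ge\sum_i\frac{(p_is_i)^2}{2(1-p_i)}\ge\frac{(\sum_ip_is_i)^2}{2\sum_i(1-p_i)}.
\]
The denominator is $2r$, and Eq.~\eqref{eq:jensen} completes the proof.
\end{proof}

We now reveal the particles one at a time, a device familiar from entropic proofs of de Finetti's theorem \cite{bgk}. Let $Y_j=(M,S_1,\dots,S_{j-1})$ and $\iota_j=I[S_j,Y_j]$. Then $\iota_1=W/N$. Since the $S_j$ are independent, $\sum_{j=1}^N\iota_j=I[\bm S,M]\le\Imem$. By exchangeability, $S_j$ and $S_{j+1}$ have the same law given $Y_j$. Lemma~\ref{lem:pair} therefore gives, for $j<N$,
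\begin{equation}
\iota_{j+1}=I[S_{j+1},Y_j]+I[S_j,S_{j+1}|Y_j]\ \ge\ \iota_j+\frac{\iota_j^2}{2r}.
\label{eq:rec}
\end{equation}
This recursion leads to our first result.

\begin{theorem}\label{thm:bound}
For all $N\ge1$ and $q\ge2$, all wall positions, and all observers,
\begin{equation}
\Iirr\ \ge\ \frac{N-1}{4N(q-1)}\,W^2.
\label{eq:main}
\end{equation}
For each $N\ge2$ and $q\ge2$, the coefficient is the infimum of $\Iirr/W^2$ over wall positions and observers with $W>0$. In addition,
\begin{equation}
W\le2r\left[1+z-(1+z)^{1-N}\right],\qquad z=\frac{\Imem}{2rN}.
\label{eq:main2}
\end{equation}
\end{theorem}

\begin{proof}
Equation~\eqref{eq:rec} implies $\iota_j\ge\iota_1+(j-1)\iota_1^2/(2r)$. Summing over $j$ gives Eq.~\eqref{eq:main}.

For Eq.~\eqref{eq:main2}, assume $W>0$, and set $z_1=W/(2rN)$ and $z_{j+1}=z_j(1+z_j)$. By induction $z_j\le\iota_j/(2r)$ for $j\le N$, so the mean $\bar z$ of $z_1,\dots,z_N$ is at most $z$. The inequalities between harmonic, geometric and arithmetic means give
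\[
\frac N{1+\bar z}\le\sum_{j=1}^N\frac1{1+z_j}=\frac1{z_1}-\frac1{z_{N+1}}\le\frac{1-(1+\bar z)^{-N}}{z_1}.
\]
This proves Eq.~\eqref{eq:main2}, whose right side is increasing in $z$.

To show that the coefficient is optimal, fix $\beta>0$, take $\bm p=(a,\dots,a,1-ra)$, and let $a\to0$. The observer flags each \emph{empty} small partition independently with probability $1-e^{-\beta}$, and stores the set $M\subseteq\{1,\dots,r\}$ of unflagged small partitions. Up to errors $O(a)$, each index belongs to $M$ independently with probability $e^{-\beta}$. Conditioning on $S_1=i\le r$ forces $i\in M$, so $D(P_{M|S_1=i}\|P_M)=\beta+O(a)$. For $i=q$ this divergence is $O(a^2)$. Hence
\begin{equation}
W=Nra\beta+O(a^2).
\label{eq:flagW}
\end{equation}

Let $\bm\nu_m$ be the probability vector with weights proportional to $ae^\beta$ on each $i\in m$, to $1-ra$ on $q$, and zero elsewhere. Let $C=\sum_{i\le r}(K_i-1)_+$. By Bayes' rule, $P_{\bm S|M=m}$ is proportional to $e^{-\beta C}\bm\nu_m^{\otimes N}$. Under $\bm\nu_m^{\otimes N}$, the event $C=1$ has probability $\theta+O(a^3)$ with $\theta=|m|\binom N2a^2e^{2\beta}$, and $C\ge2$ has probability $O(a^3)$. Thus
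\[
D\big(P_{\bm S|M=m}\|\bm\nu_m^{\otimes N}\big)=-\beta\theta e^{-\beta}+\theta(1-e^{-\beta})+O(a^3).
\]
For this observer Eq.~\eqref{eq:irr} is an equality, and its right side can only increase when $\bm\mu(M)$ is replaced by $\bm\nu_M$. Since $\av{|M|}=re^{-\beta}+O(a)$,
\begin{equation}
\Iirr\le r\binom N2a^2\,(e^\beta-1-\beta)+O(a^3).
\label{eq:flagI}
\end{equation}
Divide by the square of Eq.~\eqref{eq:flagW}, let $a\to0$, and then let $\beta\to0$. The limit is $(N-1)/(4Nr)$.
\end{proof}

\subsection{Discussion}

For $N\ge2$, no choice of memory lets this engine extract work without dissipation. Counting, however, can be far from optimal. Following Ref.~\cite{still}, suppose that the memory runs at its minimal cost and at the lower temperature $\tau T$, with $0\le\tau<1$. The net work is then
\begin{equation}
G=W-\tau\Imem=(1-\tau)W-\tau\Iirr .
\end{equation}
For $\tau=0$ we set $G=W$, the quantity maximized in Ref.~\cite{song}. Let $V_{N,q}(\tau)$ be the supremum of $G$ over walls and observers. For $N\ge2$ and $\tau>0$, maximizing over $W$ subject to Eq.~\eqref{eq:main} gives
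\begin{equation}
V_{N,q}(\tau)\le\frac{N(q-1)}{N-1}\,\frac{(1-\tau)^2}{\tau}.
\end{equation}
At fixed $N$ and $q$, the ratio of the two sides tends to one as $\tau\to1$. To see this, take $a$ proportional to $1-\tau$ in Eqs.~\eqref{eq:flagW} and \eqref{eq:flagI}, optimize the constant of proportionality, and let $\beta\to0$ last.

For the counting observer, $\Iirr=-\av{\ln P_{\bm K/N}(\bm K)}$, where $P_{\bm\mu}$ is the multinomial law with cell probabilities $\bm\mu$. Unless all particles share a partition, $-\ln P_{\bm K/N}(\bm K)$ is at least some constant $c_N>0$. With $\delta=1-\max_ip_i$, this gives $\Iirr\ge c_N\delta$, whereas $W\le NH[S_1]\le N\delta\ln(er/\delta)$. Maximizing over $\delta$ gives $G\le Nr(1-\tau)e^{-\tau c_N/[N(1-\tau)]}$. As $\tau\to1$, the net work from counting is thus exponentially small, while the optimum is of order $(1-\tau)^2$.

\section{Positioning the walls for a counting observer}
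\label{sec:walls}

In this section $M=\bm K$, so $\Imem=H[\bm K]$. Let $B_{N,t}$ be a binomial variable, $\Delta$ the forward difference, and $u(k)=\phi(k)-\tau\ln k!$. Inserting the multinomial law into the net work gives
\begin{equation}
G_N(\bm p)=\sum_{i=1}^qf_N(p_i)-u(N),\qquad f_N(t)=\av{u(B_{N,t})}-(1-\tau)N\phi(t).
\label{eq:G}
\end{equation}
We maximize this over the closed simplex. The analysis rests on
\begin{equation}
g_N(t):=\frac{f_N'(t)}N=\av{\Delta u(B_{N-1,t})}-(1-\tau)(1+\ln t).
\label{eq:g}
\end{equation}
From $\phi''(x)=1/x$ and $\ln\frac{k+2}{k+1}=\int_0^1\frac{ds}{k+1+s}$, we obtain
\[
\Delta^2u(k)=\frac{1-\tau}{k+1}+\int_0^1x^kh(x)\,dx,\qquad
h(x)=\int_{-1}^1(1-|s|)(x^s-1)\,ds+\tau\int_0^1(1-x^s)\,ds.
\]
The function $h$ is positive on $(0,1)$, because $x^s+x^{-s}>2$ for $s\neq0$. Differentiating Eq.~\eqref{eq:g} gives
\begin{equation}
t\,g_N'(t)=\av{\alpha_{B_{N-1,t}}},\qquad\alpha_0=-(1-\tau)<0,\qquad\alpha_j=j\Delta^2u(j-1)-(1-\tau)>0\quad(j\ge1).
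\label{eq:alpha}
\end{equation}
For $N\ge2$ and $y=1-t$, the same derivative can be written as
\begin{equation}
g_N'(t)=(N-1)\int_0^1[x+(1-x)y]^{N-2}h(x)\,dx-(1-\tau)\frac{y^{N-1}}{1-y}=:\sum_{k\ge0}e_ky^k.
\label{eq:series}
\end{equation}
Here $e_k>0$ for $k\le N-2$ and $e_k<0$ for $k>N-2$, so $y^{2-N}g_N'$ is strictly decreasing in $y$. It follows that $f_N$ has a single inflection point $t_N\in(0,1)$. It is strictly concave below $t_N$ and strictly convex above.

We need two finer facts, which are proved in Appendix~\ref{app:signs}.

\begin{lemma}\label{lem:three}
For $N\ge2$, the function $R_N(a)=g_N(a)-g_N(1-ra)$ has at most three zeros in $(0,1/r)$, counted with multiplicity.
\end{lemma}

\begin{lemma}\label{lem:cross}
Let $\chi\ge0$ be a bounded function on $(0,1]$ that vanishes near $0$ and has positive integral. Suppose that $\chi(e^{-s})$ is log-concave in $s\ge0$, and put $J_N=\int_0^1g_N'(t)\chi(t)\,dt$. If $J_N\ge0$, then $J_{N+1}>0$.
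\end{lemma}

\subsection{One wall}

For $q=2$, the slope of $G_N(a,1-a)$ is $NR_N(a)$. It is odd about $a=1/2$ and positive near $a=0$. If $g_N'(1/2)>0$, the central position is a local minimum. If $g_N'(1/2)<0$, then $R_N$ is also positive just below $1/2$. A zero in $(0,1/2)$ would then force five zeros in $(0,1)$, counted with multiplicity. By Lemma~\ref{lem:three}, the central position is in this case the unique global maximum.

By Eq.~\eqref{eq:alpha}, the deciding sign is that of $\sum_j\binom{N-1}j\alpha_j$, which increases with $N$. For $\tau=0$ this sum equals $6\ln3-4\ln2-4<0$ at $N=3$, and exceeds $6\ln2-4>0$ at $N=4$. The wall thus belongs in the middle exactly when $N\le3$, as observed in Ref.~\cite{song}. With many walls, local stability no longer decides the matter.

\subsection{Any number of partitions}

Write $\bm p(a)=(a,\dots,a,1-ra)$, so that $\bm p(1/q)$ is the symmetric partition, and let $\hat G_N=\max_{\bm p}G_N(\bm p)$.

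\begin{theorem}\label{thm:phase}
Fix $q\ge2$ and $0\le\tau<1$. For the counting observer, the following statements hold up to reordering of the partitions.
\begin{enumerate}
\item[(i)] For each $N$, the net work has at most one asymmetric local maximum. It has the form $\bm p(a_N)$ with $0<a_N<1/q$.
\item[(ii)] There is a finite $N^\star$ such that the symmetric partition is a global maximum exactly when $N\le N^\star$. It is the only one for $N<N^\star$. For $N>N^\star$, the only global maximum is $\bm p(a_N)$, and $a_N$ decreases strictly with $N$.
\item[(iii)] There is $\hat N\le N^\star$ such that $\hat G_1<\dots<\hat G_{\hat N}\ge\hat G_{\hat N+1}>\hat G_{\hat N+2}>\cdots$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The function $G_1=(1-\tau)H[S_1]$ is strictly concave and symmetric, so let $N\ge2$. Since $g_N(0+)=+\infty$, a local maximum has all $p_i>0$, and all $g_N(p_i)$ are equal. If it is asymmetric, the $p_i$ take exactly two values $a<t_N<b$. As argued in Ref.~\cite{song}, the value $b$ occurs only once, since moving volume between two such partitions would raise $G_N$ by convexity. The point is therefore $\bm p(a)$.

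The slope of $G_N(\bm p(a))$ is $NrR_N(a)$, and $R_N(1/q)=0$. By Lemma~\ref{lem:three}, at most two zeros lie in $(0,1/q)$, counted with multiplicity. Now $R_N$ is positive near $0$, and it is positive just to the left of a local maximum. Any earlier zeros would have total multiplicity at least two, which is impossible. Hence $a_N$ is the first zero of $R_N$.

(ii) For $0<a<1/q$ and $b=1-ra$, Taylor's formula about $1/q$ gives
\[
G_N(\bm p(a))-G_N(\bm p(1/q))=N\int_a^bg_N'(t)\min\{r(t-a),\,b-t\}\,dt.
\]
Both $\ln(e^{-s}-a)$ and $\ln(b-e^{-s})$ are concave, so Lemma~\ref{lem:cross} applies. If $\bm p(a)$ is at least as good as the symmetric partition for some $N$, it is therefore strictly better for all larger $N$.

The symmetric partition is optimal for $N=1$. It is not optimal once $(N-1)\alpha_1>(1-\tau)r$, because the terms $j=0,1$ in Eq.~\eqref{eq:alpha} then make $g_N'(1/q)$ positive. With (i), this proves the statements on global maxima.

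For $N>N^\star$, apply Lemma~\ref{lem:cross} to the indicator of $[a_N,1-ra_N]$. Since $R_N(a_N)=0$, it gives $R_{N+1}(a_N)<0$. The first zero of $R_{N+1}$ thus lies below $a_N$.

(iii) We have $\av{u(B_{N,t})}-\av{u(B_{N-1,t})}=t\av{\Delta u(B_{N-1,t})}$. Equations~\eqref{eq:G} and \eqref{eq:g} then give the exact gain from adding a particle,
\begin{equation}
G_N(\bm p)-G_{N-1}(\bm p)=\sum_ip_ig_N(p_i)-g_N(1).
\label{eq:add}
\end{equation}
For $N>N^\star$, evaluate this at $\bm p(a_N)$. The right side is $g_N(b)-g_N(1)$, which is negative because $t_N<b<1$. Hence $\hat G_N<\hat G_{N-1}$. For $2\le N\le N^\star$, Eq.~\eqref{eq:add} gives $\hat G_N-\hat G_{N-1}=-\int_{1/q}^1g_N'\,dt$. By Lemma~\ref{lem:cross}, once such an increment is non-positive, all later ones are negative.
\end{proof}

\subsection{The transition for many partitions}

We now set $\tau=0$. As in Ref.~\cite{song}, we write $W=\sum_i\F_N(n_i)$, with $n_i=Np_i$ and
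\begin{equation}
\F_N(n)=\av{d(B_{N,n/N}\|n)}=f_N(n/N)-n\ln N,\qquad
\F(n)=e^{-n}\sum_{k\ge0}\frac{n^k}{k!}\phi(k)-\phi(n).
\end{equation}
Appendix~\ref{app:est} proves the estimates
\begin{align}
\F_N^{(j)}(n)&=\F^{(j)}(n)+O(1/N)&&\text{for $0\le j\le3$, locally uniformly in $n>0$},\label{eq:est1}\\
\F_N(n)&=\tfrac12(1-n/N)+O(1/n)&&\text{uniformly for $1\le n\le N$},\label{eq:est2}\\
\F(n)&=\tfrac12+\tfrac1{12n}+O(n^{-3/2})&&\text{as $n\to\infty$}.\label{eq:est3}
\end{align}
The function $ne^n\F''(n)=\sum_j\alpha_jn^j/j!$ increases from $-1$ to infinity, so $\F$ has one inflection point, $n_c\simeq2.1803$. On $[n_c,\infty)$ the function $\F$ is strictly convex and bounded, and hence $\F'<0$ there. Since $\F'(0+)=+\infty$, there is a unique maximizer $\hat n\simeq1.338$, and $\hat n<n_c$. Define
\[
\kappa=\F(\hat n)\simeq0.5802,\qquad\sigma=-\F''(\hat n)\simeq0.0847,\qquad c=\sqrt{(2\kappa-1)/\sigma}\simeq1.376 .
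\]
The preceding argument shows that $\sigma>0$ and $\kappa>1/2$.

Two losses compete when $N$ exceeds $\hat nq$ by $x$. Spreading the excess over all partitions loses about $\sigma x^2/(2q)$. Putting it into one partition loses about $\kappa-1/2$. The transition occurs where these are equal.

\begin{theorem}\label{thm:threshold}
For the counting observer with $\tau=0$, as $q\to\infty$,
\begin{equation}
N^\star=\hat nq+c\sqrt q+O(1),\qquad\hat N=\hat nq+O(1).
\end{equation}
At $N=N^\star+1$, the large partition of the optimum holds $(c+o(1))\sqrt q$ particles on average.
\end{theorem}

\begin{proof}
Put $\Phi_N(n)=\F_N(n)+n/(2N)$, so that $W=\sum_i\Phi_N(n_i)-1/2$. By Eq.~\eqref{eq:est1}, $Nt_N\to n_c$. On $[0,Nt_N]$ the function $\Phi_N$ is concave. Its maximum there is $\kappa_N=\kappa+O(1/N)$, attained at $\hat n_N=\hat n+O(1/N)$, and for small $y$
\begin{equation}
\Phi_N(\hat n_N+y)=\kappa_N-\tfrac12\sigma y^2+O(|y|^3+y^2/N).
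\label{eq:quad}
\end{equation}
Consider those $N$ for which $x:=N-q\hat n_N=N-q\hat n+O(1)$ lies in $[c\sqrt q/2,\,2c\sqrt q]$. All estimates below are uniform in this window, and we subtract $q\kappa_N-1/2$ from the work. The symmetric partition has the value
\begin{equation}
-\frac{\sigma x^2}{2q}+O(q^{-1/2}).
\label{eq:sym}
\end{equation}
By Eq.~\eqref{eq:est2}, the trial partition $\bm n=(\hat n_N,\dots,\hat n_N,\hat n_N+x)$ has the value
\begin{equation}
\tfrac12-\kappa+O(q^{-1/2}).
\label{eq:trial}
\end{equation}

Suppose that the optimum is asymmetric, with mean occupations $n^-<N/q$ and $n^+>Nt_N$. Stationarity and concavity give $\Phi_N'(n^+)=\Phi_N'(n^-)\ge\Phi_N'(N/q)=o(1)$. Since $\F'<0$ on $[n_c,\infty)$, this forces $n^+\to\infty$. The optimal value is then
\[
-r\,[\kappa_N-\Phi_N(n^-)]+\tfrac12-\kappa+O(1/n^+),
\]
where the bracket is non-negative. This value is at least that of the trial partition, so the bracket is $o(1/q)$. Concavity and Eq.~\eqref{eq:quad} give $n^-=\hat n_N+o(q^{-1/2})$, and hence $n^+=N-rn^-=x+o(\sqrt q)$. An asymmetric optimum therefore also has the value \eqref{eq:trial}.

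Compare Eqs.~\eqref{eq:sym} and \eqref{eq:trial}. For a sufficiently large constant $A$, the optimum in the window is symmetric if $x\le c\sqrt q-A$ and asymmetric if $x\ge c\sqrt q+A$. Theorem~\ref{thm:phase}(ii) now locates $N^\star$, and the estimate of $n^+$ gives the last assertion.

Finally, $\F_N'(N)=(N-1)\ln\frac N{N-1}-1=O(1/N)$. For $N=\hat nq+O(1)$, Eq.~\eqref{eq:add} thus gives $\hat G_N-\hat G_{N-1}=\F'(N/q)+O(1/q)$. Since $\F''(\hat n)<0$, this changes sign within a bounded distance of $\hat nq$. Theorem~\ref{thm:phase}(iii) then locates $\hat N$.
\end{proof}

This also accounts for the value $2.1803\,q$ in Ref.~\cite{song}. The Hessian at the symmetric partition has the sign of $\F_N''(N/q)$, so local stability is lost at $N\sim n_cq$. For $\hat n<\lim N/q<n_c$, the symmetric partition is a strict local maximum but not the global one.

\section{Optimizing the walls and the observer together}
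\label{sec:joint}

We now admit all observers again, and let $N\to\infty$ at fixed $q$. Partitions of fixed volume have Gaussian fluctuations, whereas a partition of volume $n/N$ has a Poisson count $K$ of mean $n$. The corresponding net works per wall will turn out to be
\begin{align}
\gamma(\tau)&=\max_{0\le\eta\le1}\tfrac12\left[\eta+\tau\ln(1-\eta)\right]=\tfrac12(1-\tau+\tau\ln\tau),\\
\Psi_\tau(n)&=\sup_{P(m|k)}\Big\{\av{d\big(\av{K|M}\|n\big)}-\tau I[K,M]\Big\},\qquad K\sim{\rm Poisson}(n),
\label{eq:Psi}
\end{align}
with $0\ln0=0$. Put $\psi(\tau)=\sup_{n>0}\Psi_\tau(n)$. By convexity of $d$, we have $\Psi_0=\F\le1$, so $\psi(0)=\kappa$, which is $0.8371$ bits.

\begin{theorem}\label{thm:joint}
Fix $q\ge2$ and $0\le\tau<1$. Then
\begin{equation}
\lim_{N\to\infty}V_{N,q}(\tau)=(q-1)\,\psi(\tau).
\label{eq:limit}
\end{equation}
In any sequence of engines that attains this limit, the mean occupations of the $q-1$ smallest partitions are eventually bounded away from zero and infinity. If instead $\bm p$ is fixed with all $p_i>0$, for example symmetric, the supremum of $G$ over observers tends to $(q-1)\gamma(\tau)$. Moreover,
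\begin{equation}
\gamma(\tau)<\psi(\tau)\le4\gamma(\tau),\qquad\lim_{\tau\to1}\frac{\psi(\tau)}{\gamma(\tau)}=4 .
\label{eq:four}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:joint}. The case $\tau=0$ is the limit found in Ref.~\cite{song}, where asymmetric walls gain a factor $2\kappa\simeq1.16$. The advantage thus persists under optimization of the memory at every $\tau$, and its supremum is approached as the two temperatures become equal.

\section{Conclusions}

A wall acts on all particles alike. The information that it can use is therefore shared equally among them, and such information necessarily correlates them. For the ideal gas engine considered here, this forces a dissipation of at least $\frac{N-1}{4N(q-1)}W^2$ for every observer. The coefficient is approached by a memory that occasionally reports a small partition to be empty.

For the counting observer, the optimal partition changes type exactly once, and the best net work is unimodal in $N$. When memory is free and $q$ is large, the change is a jump that occurs well before the symmetric partition becomes locally unstable. For general observers and large $N$, the optimization reduces to a single Poisson count. We have not found a closed form for $\psi(\tau)$, or the optimal memory for general finite $N$.

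\appendix

\section{Counting sign changes}
\label{app:signs}

The two proofs adapt classical methods: Rolle's argument for Descartes' rule of signs, and total positivity \cite{karlin}.

\begin{proof}[Proof of Lemma~\ref{lem:three}]
For $N=2$, $g_2'(t)$ is a constant minus $(1-\tau)/t$. Then $R_2'''<0$, and Rolle's theorem applies. Now let $l=N-2\ge1$. By Eq.~\eqref{eq:series}, for $0<a<1/r$,
\[
R_N'(a)=\sum_{k\ge0}e_k\left[(1-a)^k+r^{k+1}a^k\right],\qquad e_k(l-k)>0\ \text{ for }k\ne l.
\]
Define $E(a)=a^{1-l}(1-a)^{l+1}\frac d{da}\left[(1-a)^{-l}R_N'(a)\right]$. Differentiating term by term,
\[
E(a)=\sum_ke_k(l-k)\,a^{1-l}(1-a)^k+\sum_ke_kr^{k+1}\left[ka^{k-l}+(l-k)a^{k-l+1}\right].
\]
Every term of the first sum is non-increasing. The derivative of the second sum is
\[
\sum_ke_k(k-l)\,r^{k+1}a^{k-l-1}\left[k(1-a)+(l-1)a\right]<0 .
\]
So $E'<0$. By Rolle's theorem, $R_N'$ has at most two zeros and $R_N$ at most three, counted with multiplicity.
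\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
Put $n=N-1$ and $v(s)=\chi(e^{-s})$, which has bounded support. By Eq.~\eqref{eq:alpha}, $J_{n+1}=\sum_{j=0}^n\alpha_j\frac{n!}{j!}U_{j,n}$, where
\[
U_{j,n}=\int_0^\infty v(s)\frac{e^{-js}(1-e^{-s})^{n-j}}{(n-j)!}\,ds
=\int_{[0,\infty)^{n-j+1}}v(s_j+\dots+s_n)\prod_{i=j}^ne^{-is_i}\,ds_i>0 .
\]
The second equality is the formula for a convolution of exponentials, and follows by induction on $n$. For $j<n$ and $s\ge0$, set
\[
\tilde v(s)=\int_{[0,\infty)^{n-j}}v(s+s_{j+1}+\dots+s_n)\prod_{i=j+1}^ne^{-is_i}\,ds_i .
\]
Marginals of log-concave functions are log-concave \cite{prekopa}. Hence $\tilde v(s)\tilde v(s')\ge\tilde v(0)\tilde v(s+s')$ for $s,s'\ge0$. Integrating against $e^{-js-(n+1)s'}$ gives
\[
U_{j,n}\,U_{j+1,n+1}\ge U_{j+1,n}\,U_{j,n+1}.
\]
The ratio $U_{j,n+1}/U_{j,n}$ is therefore smallest at $j=0$. Since $\alpha_0$ is the only negative coefficient,
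\[
J_{n+2}\ge(n+1)\frac{U_{0,n+1}}{U_{0,n}}\,J_{n+1}+\alpha_{n+1}U_{n+1,n+1}.
\]
This is positive if $J_{n+1}\ge0$.
\end{proof}

\section{Binomial and Poisson estimates}
\label{app:est}

The $j$th derivative of $\av{\phi(B_{N,n/N})}$ with respect to $n$ is $\frac{N!}{(N-j)!N^j}\av{\Delta^j\phi(B_{N-j,n/N})}$. Its Poisson counterpart is $\av{\Delta^j\phi(K)}$. For $j=2,3$ the sequence $\Delta^j\phi$ is bounded. Coupling each Bernoulli trial with a Poisson variable of the same mean shows that the two laws are within total variation distance $(n^2+jn)/N$. This proves Eq.~\eqref{eq:est1} for $j=2,3$, uniformly for bounded $n$. The cases $j=1,0$ follow by integrating from $n=0$, where $\F_N-\F$ and its derivative vanish.

For the other two estimates, put $y=(k-n)/n\ge-1$. Uniformly in $y$,
\[
\frac{d(k\|n)}n=\frac{y^2}2-\frac{y^3}6+O(y^4)=\frac{y^2}2-\frac{y^3}6+\frac{y^4}{12}+O(|y|^5).
\]
A binomial variable of mean $n\ge1$ has variance $n(1-n/N)$, third central moment $O(n)$, and fourth central moment $O(n^2)$. This gives Eq.~\eqref{eq:est2}. The corresponding Poisson moments are $n$, $n$ and $3n^2+n$, and the fifth absolute central moment is $O(n^{5/2})$. This gives Eq.~\eqref{eq:est3}.

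\section{Proof of Theorem~\ref{thm:joint}}
\label{app:joint}

\subsection{Upper bound on the net work}

Take any sequence of engines with $N\to\infty$. Pass to a subsequence along which $\bm p\to\bm p^\infty$ and $n_i=Np_i\to\nu_i\in[0,\infty]$. Let $\mathcal L=\{i:\nu_i=\infty\}$, which is not empty, and $\mathcal P=\{i:0<\nu_i<\infty\}$. A partition with $\nu_i=0$ contributes at most $\av{\phi(K_i)}-\phi(n_i)\le n_i^2-\phi(n_i)\to0$ to Eq.~\eqref{eq:W}, and can be ignored.

Put $Z_i=(K_i-n_i)/\sqrt{n_i}$ for $i\in\mathcal L$, and $Z_i=K_i$ for $i\in\mathcal P$. Expanding the multinomial characteristic function shows that $\bm Z$ converges in law to a vector $\bm Z^\infty$. Its coordinates in $\mathcal P$ are independent Poisson variables with means $\nu_i$. Its coordinates in $\mathcal L$ form a centered Gaussian vector, independent of the others, with covariance $\delta_{ij}-\sqrt{p_i^\infty p_j^\infty}$. This matrix is a projection of rank $|\mathcal L|-1$. After a rotation, the Gaussian part thus consists of $|\mathcal L|-1$ independent standard normal variables $\xi_j$.

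Let $\bm Y=\av{\bm Z|M}$. The fourth moments of $\bm Z$, and hence those of $\bm Y$, are bounded. Along a further subsequence, $(\bm Z,\bm Y)$ converges in law to $(\bm Z^\infty,\bm Y^\infty)$. Uniform integrability gives $\av{\bm Z^\infty|\bm Y^\infty}=\bm Y^\infty$. By Eq.~\eqref{eq:d}, the terms in Eq.~\eqref{eq:W} grow at most quadratically in $\bm Y$. Also $d(n+y\sqrt n\|n)\to y^2/2$ locally uniformly in $y$. Therefore
\begin{equation}
W\to\sum_{i\in\mathcal P}\av{d(Y_i^\infty\|\nu_i)}+\frac12\sum_j\eta_j,\qquad\eta_j=\av{\av{\xi_j|\bm Y^\infty}^2}.
\label{eq:Wlim}
\end{equation}
Relative entropy is jointly lower semicontinuous under weak convergence \cite{posner}. Together with data processing and independence, this gives
\[
\liminf\Imem\ge I[\bm Z^\infty,\bm Y^\infty]\ge\sum_{i\in\mathcal P}I[Z_i^\infty,\bm Y^\infty]+\sum_jI[\xi_j,\bm Y^\infty].
\]
The Gaussian rate--distortion bound \cite{cover} states that $I[\xi_j,\bm Y^\infty]\ge-\frac12\ln(1-\eta_j)$. Along the subsequence, we conclude that
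\begin{equation}
\limsup G\le|\mathcal P|\,\psi(\tau)+(|\mathcal L|-1)\,\gamma(\tau),\qquad|\mathcal P|+|\mathcal L|\le q.
\label{eq:upper}
\end{equation}

\subsection{Engines that attain the bound}

Fix $n>0$ and a rule $P(m|k)$, and let $P_M$ be its output law for a Poisson input of mean $n$. Take $\bm p=\bm p(n/N)$, and apply the rule independently to $K_1,\dots,K_r$. The binomial probabilities $b_N(k)$ of $K_1$ converge to the Poisson probabilities, and are at most $e^n$ times as large. By dominated convergence,
\[
\Imem\le r\sum_kb_N(k)D\big(P(\cdot|k)\|P_M\big)\to r\,I[K,M].
\]
By Eq.~\eqref{eq:W} and convexity, $W\ge r\av{d(\av{K_1|M_1}\|n)}$. The same domination shows that, $P_M$-almost everywhere, the density of $M_1$ with respect to $P_M$ tends to one and $\av{K_1|M_1=m}\to\av{K|M=m}$. Fatou's lemma gives $\liminf W\ge r\av{d(\av{K|M}\|n)}$. Hence $\liminf V_{N,q}\ge r\psi$.

For fixed $\bm p$ with positive entries, Eq.~\eqref{eq:upper} gives the upper bound $r\gamma$. For $\tau=0$, counting attains it by Eq.~\eqref{eq:est2}. For $\tau>0$, let $M$ be $\bm Z$ plus independent Gaussian noise of variance $\tau/(1-\tau)$ in each coordinate. The covariance of $\bm Z$ is a projection of rank $r$ for every $N$. Since the Gaussian law maximizes entropy at fixed covariance, $\Imem\le-\frac r2\ln\tau$. Comparison with the best linear estimator gives $\av{|\bm Y|^2}\ge r(1-\tau)$. By Eq.~\eqref{eq:Wlim}, $\liminf G\ge r\gamma$.

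\subsection{Poisson partitions are strictly better}

For $\tau=0$ we already know that $\kappa>1/2$, so let $0<\tau<1$. Put $\omega(k,m)=k\ln(m/n)-m+n$, which is at most $d(k\|n)$ for real $k\ge0$. Given a probability law $\pi$ on $(0,\infty)$, consider the exponential rule familiar from rate--distortion theory \cite{cover},
\[
P(dm|k)=\frac{e^{\omega(k,m)/\tau}\pi(dm)}{\zeta_k},\qquad\zeta_k=\int e^{\omega(k,m)/\tau}\pi(dm).
\]
Since $\omega$ is affine in $k$, we have $\av{d(\av{K|M}\|n)}\ge\av{\omega(K,M)}$. Moreover, $I[K,M]\le\av{D(P(\cdot|K)\|\pi)}=\av\omega/\tau-\av{\ln\zeta_K}$. Thus $\Psi_\tau(n)\ge\tau\av{\ln\zeta_K}$, provided this average is finite.

Let $\Lambda$ be a positive stable variable with $\av{e^{-s\Lambda}}=e^{-s^\tau}$ \cite{feller}, and put $\Theta=\Lambda^{-\tau}$. Integrating the Laplace transform against a power of $s$ gives $\av{\Theta^x}=\Gamma(1+x)/\Gamma(1+\tau x)$ for $x\ge0$. It follows that $\av{e^{z\Theta}}$ is the Mittag-Leffler function $E_\tau(z)=\sum_jz^j/\Gamma(1+\tau j)$. For $0<\tau<1$, it satisfies $E_\tau(z)=\tau^{-1}\exp(z^{1/\tau})+O(1/z)$ as $z\to+\infty$ \cite{gorenflo}.

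Choose for $\pi$ the law of $m=\tau n^\tau\Theta$, reweighted by $e^{m/\tau}/E_\tau(n^\tau)$. Then
\[
\zeta_k=\frac{e^{n/\tau}}{E_\tau(n^\tau)}\left(\frac\tau n\right)^{k/\tau}\frac{n^k\,\Gamma(1+k/\tau)}{k!}.
\]
With $\rho(x)=\ln\Gamma(1+x)-\phi(x)+x$, this reads
\[
\tau\ln\zeta_k=(1-\tau)\,d(k\|n)+\tau\left[\rho(k/\tau)-\rho(k)\right]-\tau\ln\left[e^{-n}E_\tau(n^\tau)\right].
\]
By Stirling's series, $\rho(k/\tau)-\rho(k)$ is bounded, and equals $-\frac12\ln\tau-\frac{1-\tau}{12k}+O(k^{-3})$ for $k\ge1$. Averaging over $K$ and using Eq.~\eqref{eq:est3}, we find as $n\to\infty$
\[
\Psi_\tau(n)\ge\gamma(\tau)+\frac{(1-\tau)^2}{12n}+o(1/n).
\]
Hence $\psi>\gamma>0$. The bound in Eq.~\eqref{eq:upper} is then at most $r\psi$, with equality only if $|\mathcal P|=r$. This proves Eq.~\eqref{eq:limit} and the statement on optimal sequences.

\subsection{The factor four}

For $\tau=0$ we have $\psi\le1<4\gamma$. For $\tau>0$, set $y=\Imem/(2r)$ in Eq.~\eqref{eq:main2}, which gives
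\[
G\le2r\left[1+y/N-(1+y/N)^{1-N}-\tau y\right].
\]
For $N\ge2/\tau$, the bracket is negative unless $y\le2/\tau$. On that interval it converges uniformly to $1-e^{-y}-\tau y\le2\gamma(\tau)$. Equation~\eqref{eq:limit} now gives $\psi\le4\gamma$.

For the matching lower bound, apply the flagging rule from the proof of Theorem~\ref{thm:bound} to one Poisson count. That is, record $M=0$ with probability $1-e^{-\beta}$ if $K=0$, and record $M=1$ otherwise. As $n\to0$, we have $P(M=1)=e^{-\beta}+O(n)$, and the first term in Eq.~\eqref{eq:Psi} is
\[
w=-n\ln P(M=1)=n\beta+O(n^2).
\]
The difference $I[K,M]-w$ is the average divergence of $P_{K|M}$ from the Poisson law with the same mean, which minimizes this divergence among Poisson laws. The divergence vanishes for $M=0$. For $M=1$, the conditional law is the Poisson law of mean $ne^\beta$, reweighted by $e^{-\beta(k-1)_+}$. The expansion that led to Eq.~\eqref{eq:flagI}, now with $\theta=n^2e^{2\beta}/2$, gives
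\[
I[K,M]-w\le\tfrac12n^2(e^\beta-1-\beta)+O(n^3).
\]
Taking $n=(1-\tau)\beta/(e^\beta-1-\beta)$, we obtain
\[
\liminf_{\tau\to1}\frac{\psi(\tau)}{(1-\tau)^2}\ge\frac{\beta^2}{2(e^\beta-1-\beta)}.
\]
The right side tends to one as $\beta\to0$. Since $\gamma(\tau)\sim(1-\tau)^2/4$, this completes the proof of Eq.~\eqref{eq:four}. \qed

\end{document}
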